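# Demographic Coherence by Counting: A Short Proof that Private Data Release Enforces Coherence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Demographic coherence, introduced by Bun, Carmosino, Jain, Kaptchuk and Sivakumar, asks that a predictor derived from a data release treat participants and non-participants alike within each large subgroup of interest. Their main theorem says that every curator with bounded max-information enforces this condition. We give a one-page proof of that theorem, under a weaker hypothesis and with a smaller size constraint. The proof uses the binomial theorem and the inequalities of Jensen and Markov, and quotes no concentration inequality. Its key step bounds the Wasserstein distance by signed counts, so that the random sizes of the two halves of a subgroup never have to be estimated. With one more short lemma, the same argument gives their theorems for pure and approximate differential privacy, again with better parameters.

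## 1 Introduction

A curator who publishes a report cannot control which predictors will be trained on it. If one of them scores the people in the data differently from comparable people outside it, then participation itself can do harm. Bun et al. [1] turn this concern into an experiment. A dataset is split into random halves, the curator sees one half, and an arbitrary learner converts the report into a predictor. The curator *enforces demographic coherence* if, with high probability, the predictions on the two halves have nearly the same distribution in every large subgroup from a given collection.

The main technical theorem of [1] shows that bounded max-information suffices for this guarantee, and their results on differential privacy (DP) are derived from it. Its proof takes about seven pages, largely because of two obstacles. First, the number of subgroup members in each half is random, so an empirical distribution function is a ratio of dependent hypergeometric variables. This calls for two nested applications of a tail bound of Hush and Scovel [6]. Second, a union bound over prediction thresholds costs a factor of the subgroup size. The resulting condition on that size is implicit and has to be solved.

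**Avoiding both obstacles.** If a subgroup has $m$ members, one half holds at least $m/2$ of them and the other at most $m/2$. This observation is enough to remove the random denominators. The Wasserstein distance is an integral over thresholds, so Jensen's inequality can replace the union bound.

### 1.1 Our Contributions

– **A short proof of the main theorem.** Section 5.1 proves [1, Theorem 4] over its whole parameter range. The original size constraint is a maximum of five terms. Ours is a single term, smaller than the first of those five.

– **A direct treatment of differential privacy.** Section 5.2 proves [1, Theorems 8 and 9] together, bypassing the max-information bounds of [1, Appendix B]. It also gives a size constraint that is independent of the dataset size. The main theorem does not depend on this section.

## 2 Overview of Technical Results

**Bounded max-information.** Below, $\alpha$ is the permitted Wasserstein distance, $\beta$ is the failure probability, and $\mathcal C$ is the collection of subgroups.

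**Theorem 1** (Informal Version of Theorem 3). *A curator with max-information at most $\zeta$ enforces $(\alpha,\beta)$-coherence on subgroups of size at least $32(\zeta+\ln(8|\mathcal C|/\beta))/\alpha^2$.*

Give each record the sign $+1$ or $-1$ according to its half. At any threshold, the gap between the two distribution functions is at most $2/m$ times the absolute sum of the signs on one side of that threshold. For a fixed predictor these are sums over fixed sets, whose exponential moments are easy to bound. Max-information then carries the conclusion over to a learned predictor.

**Differential privacy.** The moment calculation uses one property of the split: any $r$ given records all fall in a given half with probability at most $2^{-r}$. Conditioned on an $\varepsilon$-DP report, the same holds with $1/2$ replaced by $e^\varepsilon/(1+e^\varepsilon)$.

**Theorem 2** (Informal Version of Theorem 4). *If $\varepsilon<\alpha/2$, an order-invariant $\varepsilon$-DP curator enforces $(\alpha,\beta)$-coherence on subgroups of size at least $32\ln(4|\mathcal C|/\beta)/(\alpha-2\varepsilon)^2$.*

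## 3 Related Work

**Coherence and max-information.** The only earlier proof of the main theorem that we know of is the one in [1]. We keep its outer structure, which analyzes a fixed predictor through distribution functions and then transfers the bound by max-information. The transfer principle is due to Dwork et al. [3]. Our contribution to this proof is the treatment of the fixed predictor, specifically Claim 1. Bounds on the max-information of DP algorithms appear in [1, 3, 9, 11]. We neither use nor reprove them.

**Sampling without replacement.** Claim 2 is a special case of a result of Hoeffding [5], and the proof we include is Chvátal's [2]. The fact that such arguments need only upper bounds on inclusion probabilities is known from Panconesi and Srinivasan [10] and Impagliazzo and Kabanets [7]. Moving an exponential inside an integral by Jensen's inequality is also standard. Wei and Dudley [15] and Greene and Wellner [4] study much finer two-sample inequalities for prescribed sample sizes, which we do not need.

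**Conditioning on a private output.** Jung et al. [8] analyze generalization through the posterior distribution of the data. Steinke, Nasr and Jagielski [12] refine this for independent membership bits, revealing the bits one at a time. Lemma 2 adapts their argument to a balanced split. It chooses one record from each of $n/2$ pairs, a classical symmetrization device also used by Steinke and Zakynthinou [13].

## 4 Formal Definitions

**Notation.** Let $n$ be even and let $\mathcal X$ be a data universe.

- A dataset is $X=(x_1,\dots,x_n)\in\mathcal X^n$. For a uniformly random $I\subseteq[n]$ of size $n/2$, its halves are $X_a=(x_i)_{i\in I}$ and $X_b=(x_i)_{i\notin I}$.
- The *signed count* of $T\subseteq[n]$ is $\sigma(T)=|T\cap I|-|T\setminus I|$.
- $\mathcal C$ is a finite nonempty collection of subgroups $C\subseteq\mathcal X$. The *size* of $C$ is the number of indices $i$ with $x_i\in C$.
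- A predictor is a map $h:\mathcal X\to[-1,1]$. A *lens* $\rho$ is a set of features, and $\pi_\rho$ blanks out all other features. The lens enters only through the predictions $h_i=h(\pi_\rho(x_i))$.

Let $F_a$ and $F_b$ be the empirical distribution functions of the predictions on the members of $C$ in $X_a$ and in $X_b$. By the standard formula on the line [14], the Wasserstein-1 distance between these distributions is
$$W_C(h)=\int_{-1}^1|F_a(t)-F_b(t)|\,dt .$$
If either half has no member of $C$, we set $W_C(h)=2$, the largest possible value.

**Definition 1** (Coherence enforcement [1]). Let $\alpha\in(0,2]$. A curator $\mathcal A:\mathcal X^{n/2}\to\mathcal Y$ *enforces $(\alpha,\beta)$-Wasserstein-coherence* with respect to $\mathcal C$, $\rho$ and size constraint $\gamma$ if, for every dataset $X$ and every possibly randomized learner $\mathcal L$, the predictor $h=\mathcal L(\mathcal A(X_a))$ satisfies
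$$\Pr\big[W_C(h)\ge\alpha\text{ for some }C\in\mathcal C\text{ of size at least }\gamma\big]\le\beta .$$

In [1] a failure requires $W_C(h)>\alpha$. Our version is slightly more demanding, and it always counts an empty half as a failure.

**Definition 2** (Max-information [3, 1]). We write $I_\infty^\eta(\mathcal A,n/2)\le\zeta$ if, for every dataset $X$ and every event $E$,
$$\Pr[(X_a,\mathcal A(X_a))\in E]\le e^\zeta\,\Pr[(X_a,\mathcal A(X_a'))\in E]+\eta ,$$
where $X_a'$ is an independent copy of $X_a$. As in [1, Claim 1], the population being sampled is the dataset $X$.

**Definition 3** (Differential privacy). $\mathcal A$ is *$(\varepsilon,\delta)$-DP* if $\Pr[\mathcal A(S)\in B]\le e^\varepsilon\Pr[\mathcal A(S')\in B]+\delta$ for all events $B$ and all inputs $S,S'$ that differ in one entry. It is *order-invariant* if permuting its input does not change its output distribution.

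## 5 Private Curators Enforce Wasserstein Coherence

### 5.1 Bounded Max-Information Suffices

**Theorem 3.** *Let $\zeta>0$, $\alpha\in(0,2]$ and $\beta\in(0,2)$. If $I_\infty^{\beta/2}(\mathcal A,n/2)\le\zeta$, then $\mathcal A$ enforces $(\alpha,\beta)$-Wasserstein-coherence with respect to any collection $\mathcal C$, any lens $\rho$, and size constraint*
$$\gamma=\frac{32\,\big(\zeta+\ln(8|\mathcal C|/\beta)\big)}{\alpha^2}.$$

This contains [1, Theorem 4]. That theorem makes the stronger assumption $I_\infty^{\beta/(2|\mathcal C|)}(\mathcal A,n/2)<\zeta$, and its size constraint is at least $33.2\,(\zeta+\ln(16|\mathcal C|/\beta))/\alpha^2$.

Theorem 3 rests on a bound for a predictor that does not depend on the split.

**Lemma 1.** *Fix a dataset $X$, a predictor $h$, and a subgroup $C$ of size $m\ge1$. For every $\alpha>0$,*
$$\Pr[W_C(h)\ge\alpha]\le4e^{-m\alpha^2/32}.$$

*Proof of Lemma 1.* A threshold $t$ cuts the subgroup into two sets that do not depend on the split:
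$$T_t=\{i:x_i\in C,\ h_i\le t\},\qquad T_t'=\{i:x_i\in C,\ h_i>t\}.$$
We use two claims, of which the first is deterministic.

**Claim 1.** *For every split and every $\lambda\ge0$,*
$$e^{\lambda mW_C(h)/4}\le\int_{-1}^1\Big(\cosh\big(\lambda\sigma(T_t)\big)+\cosh\big(\lambda\sigma(T_t')\big)\Big)\,dt .$$

**Claim 2.** *For every $T\subseteq[n]$ and $\lambda\ge0$, we have $\mathbb E\cosh(\lambda\sigma(T))\le e^{\lambda^2|T|/2}$.*

Since $|T_t|,|T_t'|\le m$, the claims give $\mathbb E\,e^{\lambda mW_C(h)/4}\le4e^{\lambda^2m/2}$. Markov's inequality with $\lambda=\alpha/4$ then yields
$$\Pr[W_C(h)\ge\alpha]\le4e^{\lambda^2m/2-\lambda m\alpha/4}=4e^{-m\alpha^2/32}.$$
It remains to prove the claims.

*Proof of Claim 1.* Let $M_t=\max\{|\sigma(T_t)|,|\sigma(T_t')|\}$. We first show that
$$\frac m2\,W_C(h)\le\int_{-1}^1M_t\,dt. \tag{1}$$
Let $a$ and $b$ be the numbers of members of $C$ in $X_a$ and $X_b$. Exchanging the halves changes neither side of (1), so assume $a\ge m/2\ge b$. If $b=0$, then $M_t=\max\{|T_t|,|T_t'|\}\ge m/2$ and (1) holds. Otherwise,
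$$\begin{aligned}
\sigma(T_t)&=aF_a(t)-bF_b(t)&&\ge\ \tfrac m2\big(F_a(t)-F_b(t)\big),\\
\sigma(T_t')&=a\big(1-F_a(t)\big)-b\big(1-F_b(t)\big)&&\ge\ \tfrac m2\big(F_b(t)-F_a(t)\big).
\end{aligned}$$
Hence $\frac m2|F_a(t)-F_b(t)|\le M_t$, and integrating gives (1). By Jensen's inequality for the uniform distribution on $[-1,1]$,
$$e^{\lambda mW_C(h)/4}\le\exp\Big(\frac12\int_{-1}^1\lambda M_t\,dt\Big)\le\frac12\int_{-1}^1e^{\lambda M_t}\,dt .$$
The claim follows because $\frac12e^{|x|}\le\cosh x$. ∎

*Proof of Claim 2.* Put $z=e^{2\lambda}-1\ge0$. By the binomial theorem,
$$e^{\lambda\sigma(T)}=e^{-\lambda|T|}(1+z)^{|T\cap I|}=e^{-\lambda|T|}\sum_{U\subseteq T}z^{|U|}\,\mathbf 1[U\subseteq I]. \tag{2}$$
Since $\Pr[U\subseteq I]=\prod_{j=0}^{|U|-1}\frac{n/2-j}{n-j}\le2^{-|U|}$, we get
$$\mathbb E\,e^{\lambda\sigma(T)}\le e^{-\lambda|T|}(1+z/2)^{|T|}=(\cosh\lambda)^{|T|}\le e^{\lambda^2|T|/2}.$$
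The variables $\sigma(T)$ and $-\sigma(T)$ have the same distribution, so this proves the claim, and with it Lemma 1. ∎

*Proof of Theorem 3.* Fix $X$. By averaging over its coins, we may assume that $\mathcal L$ is deterministic. The half $X_a$ determines $X_b$ as a multiset, so failure in Definition 1 is an event $E$ about the pair consisting of $X_a$ and the report.

The report $\mathcal A(X_a')$ is independent of $X_a$. Conditioning on it fixes the predictor, so Lemma 1 and a union bound over subgroups give
$$\Pr[(X_a,\mathcal A(X_a'))\in E]\le4|\mathcal C|\,e^{-\gamma\alpha^2/32}=e^{-\zeta}\beta/2 .$$
By Definition 2, $\Pr[(X_a,\mathcal A(X_a))\in E]\le\beta/2+\beta/2=\beta$. ∎

### 5.2 Differential Privacy Suffices

**Theorem 4.** *Let $\varepsilon,\delta\ge0$, $\alpha\in(0,2]$, $\beta\in(0,1]$, and $L=\ln(4|\mathcal C|/\beta)$. Every order-invariant $(\varepsilon,\delta)$-DP curator enforces $(\alpha,\beta+n\delta/4)$-Wasserstein-coherence with respect to $\mathcal C$, any lens $\rho$, and size constraint*
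$$\gamma_1=\frac{2(\varepsilon\sqrt n+4\sqrt L)^2}{\alpha^2}=\frac{2\varepsilon^2n+16\varepsilon\sqrt{nL}+32L}{\alpha^2}.$$
*If $\varepsilon<\alpha/2$, it also does so with size constraint*
$$\gamma_2=\frac{32L}{(\alpha-2\varepsilon)^2}.$$

This contains both DP theorems of [1], which also assume order-invariance.

- For $\delta=0$, the size constraint of [1, Theorem 8] is at least $(8.3\varepsilon^2n+16.6\varepsilon\sqrt{nL}+33.2L)/\alpha^2$, which exceeds $\gamma_1$.
- In [1, Theorem 9] we have $\varepsilon\le1/2$ and $\delta\le\varepsilon^2\beta^2/(120n|\mathcal C|)^2$, so $n\delta/4\le\beta/2$. The size constraint there is at least $33.2(133\varepsilon^2n+12\varepsilon\sqrt{nL}+L+\ln8)/\alpha^2$. Applying Theorem 4 with $\beta/2$ replaces $L$ by $L+\ln2\le2L$, and the resulting $\gamma_1$ is smaller term by term.

If the curator receives its half in uniformly random order, order-invariance can be dropped, because shuffling the input of a DP algorithm makes it order-invariant with the same parameters.

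The next lemma replaces the estimate $\Pr[U\subseteq I]\le2^{-|U|}$. The weight $w$ absorbs the effect of $\delta$, and it equals $1$ when $\delta=0$.

**Lemma 2.** *Let $\mathcal A$ be order-invariant and $(\varepsilon,\delta)$-DP. Fix $X$, and put $Y=\mathcal A(X_a)$ and $\theta=e^\varepsilon/(1+e^\varepsilon)$. There is a random variable $w\in[0,1]$, jointly distributed with $(I,Y)$, such that $\mathbb E[1-w]\le n\delta/4$ and, almost surely,*
$$\mathbb E\big[w\,\mathbf 1[U\subseteq I]\bigm|Y\big]\le\theta^{|U|}\qquad\text{for all }U\subseteq[n].$$
*The same inequality holds with $[n]\setminus I$ in place of $I$.*

*Proof.* Generate $I$ by arranging $[n]$ uniformly at random into $n/2$ ordered pairs and letting independent fair coins $\xi_1,\dots,\xi_{n/2}\in\{\pm1\}$ choose one index from each pair. We condition on the pairs throughout. Averaging over them at the end gives the stated bounds.

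Let $H_j=(Y,\xi_1,\dots,\xi_{j-1})$ and $p_j(s)=\Pr[\xi_j=s\mid H_j]$. Define
$$w_j=\min\{1,\theta/p_j(\xi_j)\},\qquad w=\prod_jw_j .$$
Then $w_j$ is a function of $H_{j+1}$, and
$$\mathbb E\big[w_j\mathbf 1[\xi_j=s]\bigm|H_j\big]=\min\{p_j(s),\theta\}. \tag{3}$$

If $U$ contains both indices of a pair, it lies in neither half. Otherwise, requiring $U$ to lie in a given half prescribes the values of $|U|$ coins. Take conditional expectations given $H_{n/2},\dots,H_1=Y$ in turn. By (3), each prescribed coin contributes a factor of at most $\theta$, and each other coin contributes at most $1$. This gives the bound $\theta^{|U|}$.

It remains to bound $\mathbb E[1-w]$. Up to order, flipping $\xi_j$ changes one entry of $X_a$. Fixing the other coins, applying DP and averaging, we find that every event $B$ determined by $H_j$ satisfies
$$\Pr[B\mid\xi_j=s]\le e^\varepsilon\Pr[B\mid\xi_j=-s]+\delta .$$
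Take $B=\{p_j(s)>\theta\}$. Since $\theta=e^\varepsilon(1-\theta)$ and $1-\theta\le1/2$,
$$\begin{aligned}
\mathbb E\big[(p_j(s)-\theta)_+\big]&=\Pr[B,\ \xi_j=s]-\theta\Pr[B]\\
&=\frac{1-\theta}2\Big(\Pr[B\mid\xi_j=s]-e^\varepsilon\Pr[B\mid\xi_j=-s]\Big)\le\frac\delta4 .
\end{aligned}$$
By (3), $\mathbb E[1-w_j]=\sum_{s=\pm1}\mathbb E[(p_j(s)-\theta)_+]\le\delta/2$. Since $1-w\le\sum_j(1-w_j)$, we conclude that $\mathbb E[1-w]\le n\delta/4$. ∎

*Proof of Theorem 4.* Fix $X$ and the coins of $\mathcal L$, so that $h$ is a function of $Y$. Apply Lemma 2 to the expansion (2) and to its analogue for $[n]\setminus I$. For every $T\subseteq[n]$ and $\lambda\ge0$, this gives
$$\mathbb E\big[w\,e^{\pm\lambda\sigma(T)}\bigm|Y\big]\le\big(e^{-\lambda}(1+\theta z)\big)^{|T|}=\left(\frac{\cosh(\lambda+\varepsilon/2)}{\cosh(\varepsilon/2)}\right)^{|T|}\le e^{|T|\lambda(\lambda+\varepsilon)/2}. \tag{4}$$
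The last step integrates $(\ln\cosh)'(x)=\tanh x\le x$ over $[\varepsilon/2,\lambda+\varepsilon/2]$. Because $\sigma(T)=-\sigma([n]\setminus T)$, we may replace $|T|$ in the final bound of (4) by $\min\{|T|,n-|T|\}$.

Let $C$ have size $m\ge1$, and put $k=\min\{m,n/2\}$. Given $Y$, the sets $T_t$ and $T_t'$ are fixed. Claim 1, inequality (4) and Markov's inequality therefore give
$$\mathbb E\big[w\,\mathbf 1[W_C(h)\ge\alpha]\big]\le4\exp\Big(\frac{k\lambda(\lambda+\varepsilon)}2-\frac{\lambda m\alpha}4\Big).$$
For $\lambda=\sqrt{2L/k}$, the right side is at most $4e^{-L}=\beta/|\mathcal C|$ provided that
$$2k\varepsilon+\sqrt{32kL}\le m\alpha. \tag{5}$$
Each of the two size constraints implies (5).

- Since $k\le\sqrt{mn/2}$ and $k\le m$, the left side of (5) is at most $\sqrt{2m}\,(\varepsilon\sqrt n+4\sqrt L)$. This is at most $m\alpha$ when $m\ge\gamma_1$.
- Since $k\le m$, it is also at most $2m\varepsilon+\sqrt{32mL}$. This is at most $m\alpha$ when $\varepsilon<\alpha/2$ and $m\ge\gamma_2$.

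Summing over the subgroups that meet the size constraint, the failure event $E$ satisfies
$$\Pr[E]\le\mathbb E[w\mathbf 1_E]+\mathbb E[1-w]\le\beta+n\delta/4 .\qquad∎$$

### 5.3 Consequences for Choosing DP Parameters

The American Community Survey example in [1, Section 8.3] takes $n=5\times10^6$, $|\mathcal C|=100$, $\beta=e^{-30}$ and $\gamma=250{,}000$. Here $L<36$ and $\sqrt{32L/\gamma}<0.068$. By the constraint $\gamma_2$, pure DP with $\varepsilon=(\alpha-0.068)/2$ is sufficient.

| $\alpha$ | $\varepsilon$ listed in [1] | $\varepsilon$ from Theorem 4 |
|---|---|---|
| 0.1 | 0.003 | 0.016 |
| 0.2 | 0.01 | 0.066 |
| 0.4 | 0.025 | 0.166 |
| 0.8 | 0.056 | 0.366 |
| 1.4 | 0.1 | 0.666 |

For subgroups of at least 250,000 people, the last column remains valid however large the surrounding dataset is. We do not claim that these constants are optimal.
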